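# Stable-by-Design Feedback from a Base Controller Alone: Randomized Youla Policies and an Integral Law for Unknown Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Youla parameterizations allow a learned policy to be added safely to a stabilizing base controller, but they require a correct observer or a known bound on the model error. We show that, for finite-gain stability in discrete time, randomization can replace both. We construct a guard that limits the output of an arbitrary causal policy, using a random seed and no information about the plant. For every seed, the guarded loop has finite gain with every plant that the base controller finite-gain stabilizes. If the policy and its unguarded loop also have finite gain, the guard's mean-square correction can be made arbitrarily small relative to the disturbance, uniformly over horizons and over disturbances independent of the seed. For a linear nominal plant with an observer-based base controller, this approaches optimal $\mathcal H_\infty$ performance in mean square while tolerating every nonlinear time-varying model error that the base controller tolerates. A deterministic controller with the same tolerance cannot improve on the base controller's norm at all. Finally, suppose a policy keeps the closed-loop gain below $\varphi(\Gamma)$ against all such errors of gain $\Gamma$, and answers a gradually growing signal with at least unit gain with probability $p$. We prove that

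$$
p\le\exp\Big(-\int_1^\infty\frac{d\Gamma}{\Gamma\log\varphi(\Gamma)}\Big),
$$

and that our guards attain equality.

**Index Terms:** Youla parameterization, residual reinforcement learning, robust control, randomized control, small-gain theorem.

## I. Introduction

A common way to use learning in control is to keep a base controller that is known to work and to train a second policy that adds corrections to it. The difficulty is that the corrections may destabilize the loop.

Barbara, Wang, Megretski and Manchester [1] address this with a nonlinear Youla parameterization. Their learned policy $\mathcal Q$, a recurrent equilibrium network (REN) [2], acts on the *surprises*, meaning the differences between the measurements and an observer's predictions. With a correct observer, the surprises obey a bound that does not involve the corrections, so every stable $\mathcal Q$ is safe. With an incorrect observer, corrections cause new surprises. The gain of $\mathcal Q$ must then be restricted according to the gain of this return path.

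The conclusions of [1] identify a good model as the cost of the method, and the return gain as the quantity that must be bounded. Both are hard to obtain for the systems where learning is most useful. This paper asks whether either is necessary.

### A. Objectives of this Paper

We seek a policy class, built without a model or an error bound, that meets the following versions of the requirements in [1].

- **R1. Stable by design:** Every policy finite-gain stabilizes every plant that the base controller does.
- **R2. Expressive:** Any finite-gain policy that works on the actual plant is reproduced accurately, for disturbances of every size and duration.
- **R3. Unconstrained:** The learnable parameters are subject to no constraints.

For deterministic policies, R1 and R2 conflict. A policy cannot tell a growing disturbance from the echo of its own actions, and it must answer the first while ignoring the second. We show that the conflict disappears if the policy stops answering in randomly placed bands of amplitude. An instability must pass through these bands, whereas a given disturbance is unlikely to end up in one.

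### B. Stability Guarantees and Prior Knowledge

Neural Youla parameterizations can cover all stabilizing controllers when the model is exact [1], [3]. Under model error they rely on a small-gain or integral quadratic constraint involving a known error bound [1, Prop. 2], [4], [5]. The admissible gain of $\mathcal Q$ tends to zero as this bound grows.

The underlying tension is classical. Optimal controllers can have arbitrarily small margins [6], and nonlinear time-varying feedback does not improve the optimal margin against unstructured uncertainty [7]. Zhou and Ren [8] proposed the Youla architecture as a way to combine performance with robustness.

Other methods supervise a black-box policy. Lu and Mo [9] revert to a stabilizing gain when the state of a linear plant crosses a threshold, and lose little performance when the threshold is large relative to the noise. This is the closest precursor of our guard, but a fixed threshold ties the guarantee to one disturbance scale. The method of [10] uses an approximate model. The policies of [11] set the correction's magnitude from model-reconstructed disturbances or from the initial condition. Adaptive schemes achieve finite gain over specified families of models [12], [13], but do not aim to reproduce a given policy.

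### C. Budgets, Thresholds and Random Offsets

Several ingredients of our construction are borrowed. Enforcing an input-output inequality through a running budget is the idea of time-domain passivity control [14]. Switching according to accumulated signal energy is used in Mårtensson's universal controller [15]. The stability proof is a small-gain argument with a nonlinear gain function, in the spirit of [16], [17]. Randomly offset geometric thresholds are standard in online search [18], and the ruler sequence underlies the universal restart schedule of [19]. To our knowledge, the resulting guarantees and the matching integral law are new.

### D. Contributions & Paper Outline

- We give a randomized guard that satisfies R1 for every seed and every causal policy. It satisfies R2 in probability and in mean square, for disturbances independent of the seed (Theorems 1 and 2).
- For contracting base loops, we obtain a tube bound without a correct observer (Theorem 3).
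- For linear nominal plants, we show that R1 rules out any $\mathcal H_\infty$ improvement by deterministic controllers. Randomized controllers approach the optimum in mean square (Theorem 4).
- We bound the trade-off for all randomized policies by an integral law. The guards attain it exactly. For any other regular gain profile, they match it within a factor of two in the exponent (Theorems 5 and 6).

Table I compares the guarantees. Sections II and III give the problem and the guard, and Sections IV–VI state the results. Proofs are in the Appendix.

**Table I.** Prior knowledge needed in addition to a stabilizing base controller.

| Result | Correct observer | Error bound | Condition on $\mathcal Q$ | Guarantee |
|---|---|---|---|---|
| [1, Thm. 4] | Yes | – | Contracting, Lipschitz | d-tube |
| [1, Prop. 2] | No | Yes | Restricted by the bound | Incremental |
| Theorem 1 | No | No | Causal | Finite gain |
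| Theorem 3 | No | No | Causal | Tube* |

\*For contracting base loops. Exponential convergence needs an upper bound on the contraction rate.

### E. Notation

Fix $q\in[1,\infty]$ and weights $\mu_t>0$. For a vector sequence $x$, let $\|x\|_t$ be the $\ell_q$ norm of $(\mu_0|x_0|,\dots,\mu_t|x_t|)$, with $\|x\|_{-1}=0$. The usual truncated $\ell_2$ norm has $q=2$ and $\mu\equiv1$. Results hold for any such norm unless one is specified. Logarithms are natural. The symbols $\mathbb P$ and $\mathbb E$ refer to the controller's seed.

## II. Problem Formulation

### A. Problem Statement

As in [1], consider a plant

$$
x_{t+1}=f(x_t,\eta_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,
$$

with known input $\eta$, disturbance $d=[w;v]$ and controlled output $z=[x;u]$. The control is $u=\hat u+\tilde u$, where $\hat u$ comes from the base controller and $\tilde u$ is the correction. An observer predicts $\hat y_t$ from past data, and the surprise is $\tilde y=y-\hat y$. The observer need not be correct. The choice $\hat y=0$ gives residual reinforcement learning.

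Group the plant, base controller and observer into a system $\mathcal G_\Delta:(\eta,d,\tilde u)\mapsto(z,\tilde y)$ with state $\chi$. It is strictly causal from $\tilde u$ to $\tilde y$, so all loops below are well posed. Except in Theorem 3, we use only its input-output behavior, so it may also be time-varying or infinite-dimensional.

We measure the exogenous data by $\rho_t=\|\eta\|_t+\|d\|_t+\kappa(\chi_0)$, for some function $\kappa\ge0$, and assume the following.

**A1. Stabilizing base controller:** There is a $\gamma\ge1$ such that, for all initial states, inputs and times,

$$
\|\tilde y\|_t\le\gamma(\rho_t+\|\tilde u\|_{t-1}),\qquad \|z\|_t\le\gamma(\rho_t+\|\tilde u\|_t).\tag{1}
$$

The designer knows neither $\gamma$ nor $\kappa$. Our task is to turn an arbitrary causal policy $\mathcal Q$ into a policy $\tilde u=\pi(\tilde y)$ that is stabilizing whenever A1 holds, and that stays close to $\mathcal Q$ whenever $\mathcal Q$ works.

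### B. Counterexample for Deterministic Policies

**Example 1.** Use the $\ell_2$ norm and let $\mathcal Q$ be the identity. Suppose $\|\pi(y)-y\|_t\le\delta\|y\|_t$ for all $y$ and $t$, with $\delta<1$. Consider the stable system $\tilde y_{t+1}=\Gamma\tilde u_t$ with $\tilde y_0\ne0$. In closed loop,

$$
\|\tilde y\|_{t+1}\ge\Gamma\|\tilde u\|_t\ge\Gamma(1-\delta)\|\tilde y\|_t,
$$

which diverges when $\Gamma>1/(1-\delta)$. So even a coarse uniform approximation of $\mathcal Q$ violates R1.

## III. The Randomized Guard

The guard compares the norm of the corrections with a staircase function $\Phi$ of the norm of the surprises. Its design parameters are a *width* $W>0$ and *gaps*

$$
0\le g_0\le g_1\le\cdots\to\infty,\qquad \bar g:=\sum_{j\ge0}2^{-j-1}g_j<\infty .
$$

One choice is

$$
g_j=\frac{2^{j+2}}{(j+2)(j+3)},\qquad \bar g=1.\tag{2}
$$

**The ruler.** Given fair independent bits $\xi_0,\xi_1,\dots$ and $n\in\mathbb Z$, let $\nu_n$ be the largest $j$ with $n\equiv\sum_{i<j}\xi_i2^i \pmod{2^j}$. Discard the null event that some $\nu_n$ is infinite. The law $\mathbb P_\nu$ of $(\nu_n)$ is shift invariant, and $\mathbb P_\nu(\nu_0=j)=2^{-j-1}$. The indices with $\nu_n\ge j$ occur with period $2^j$.

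**The ladder.** Given $\sigma_0\in\mathbb R$, define for $n\in\mathbb Z$

$$
\sigma_{n+1}=\sigma_n+g_{\nu_n}+W,\qquad I_n=(\sigma_n-W,\ \sigma_n+g_{\nu_n}].
$$

The *rungs* $I_n$ partition $\mathbb R$. Set

$$
\Phi(0)=0,\qquad \Phi(r)=e^{\sigma_n}\quad\text{if }\log r\in I_n.\tag{3}
$$

Then $\Phi$ is nondecreasing and $\Phi(r)\le e^Wr$. The budget stays at $e^{\sigma_n}$ until the surprise exceeds it by the factor $e^{g_{\nu_n}}$. A return path with smaller gain cannot produce such a surprise by itself.

**The seed.** The seed $(\nu,\sigma_0)$ is drawn once, from the probability law

$$
\frac{\mathbf 1\{0\in I_0\}}{W+\bar g}\;\mathbb P_\nu(d\nu)\,d\sigma_0.\tag{4}
$$

That is, $\nu_0=j$ has probability $2^{-j-1}(W+g_j)/(W+\bar g)$, and $\sigma_0$ is then uniform on $[-g_j,W)$. The remaining bits can be drawn as they are needed.

**The guarded policy.** Let $\bar u=\mathcal Q(\tilde y)$ be the proposed correction. Apply $\tilde u_t=\tau_t\bar u_t$, where $\tau_t$ is the largest number in $[0,1]$ for which

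$$
\|\tilde u\|_t\le\Phi(\|\tilde y\|_t).\tag{5}
$$

The value $\tau_t=0$ is always feasible, because $\Phi$ is nondecreasing. For $q=\infty$, the guard is an ordinary saturation with a moving limit. It places no constraint on the parameters of $\mathcal Q$, so R3 holds.

The guarantees are expressed through the ladder's *gain profile*. Put

$$
b_0=W,\qquad b_{j+1}=2b_j+g_j,\tag{6}
$$

and, for $\Gamma\ge1$,

$$
\varphi_\circ(\Gamma)=\Gamma e^{b_j},\qquad j=\min\{i:g_i\ge\log\Gamma\}.\tag{7}
$$

Since $b_j\le2^j(W+\bar g)$, the choice (2) gives $\log\varphi_\circ(\Gamma)=O\big((W+1)\log\Gamma\,(\log\log\Gamma)^2\big)$ as $\Gamma\to\infty$.

## IV. Results for Unknown Nonlinear Systems

### A. Stability for Every Seed

**Theorem 1.** *Suppose A1 holds. For every seed, every causal $\mathcal Q$, all exogenous data and all $T$, the guarded loop satisfies*

$$
\|\tilde u\|_T\le\varphi_\circ(2\gamma)\rho_T,\qquad \max\{\|z\|_T,\|\tilde y\|_T\}\le\gamma\big(1+\varphi_\circ(2\gamma)\big)\rho_T .
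$$

The bound has no failure probability, and it holds even if the plant and disturbance are chosen with knowledge of the seed. The policy may be any recurrent network, or a learning algorithm that changes its own weights during operation. No claim is made about its internal state.

### B. Performance is Preserved

Write $e=\tilde u-\mathcal Q(\tilde y)$ for the guard's intervention. Two assumptions express that $\mathcal Q$ works on the actual plant.

**A2. Finite-gain policy:** There is an $M\ge1$ with $\|\mathcal Q(y)\|_t\le M\|y\|_t$ for all $y$ and $t$.

**A3. Stable unguarded loop:** There is a $\gamma_{\mathcal Q}\ge1$ such that, for every signal $e$, the loop $\tilde u=\mathcal Q(\tilde y)+e$ satisfies $\|\tilde y\|_t\le\gamma_{\mathcal Q}(\rho_t+\|e\|_{t-1})$ for all $t$.

The guard uses neither constant. In the correct-observer setting of [1, Thm. 4], the $\ell_2$ bound on the surprises does not involve $\tilde u$, so A3 holds for every $\mathcal Q$.

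**Theorem 2.** *Suppose A1–A3 hold, and put $N=M^2\gamma_{\mathcal Q}$. Fix the exogenous data and the horizon $T$ independently of the seed.*

1. *For every $\delta>0$,*

$$
\mathbb P\big(\|e\|_T>\delta\rho_T\big)\le\frac{\bar g+\log N+\log(1+1/\delta)}{W+\bar g}.\tag{8}
$$

2. *If $e^W\ge2\gamma N$, then $\|e\|_T\le C_0\rho_T$ for every seed, where $C_0=5\gamma^2MN$. Moreover,*

$$
\mathbb E\|e\|_T^2\le\frac{C_0^2(\bar g+\log N)+2C_0}{W+\bar g}\,\rho_T^2.\tag{9}
$$

The fractions in (8) and (9) tend to zero as $W\to\infty$, and depend on neither the disturbance nor the horizon.

If the unguarded loop is $\gamma'$-Lipschitz from $e$ to $z$, the guarded and unguarded outputs differ by at most $\gamma'\|e\|_T$. If it only satisfies $\|z\|_T\le\gamma_1\rho_T+\gamma'\|e\|_T$, the guarded loop still has root-mean-square gain at most $\gamma_1+O(W^{-1/2})$.

**Remark 1.** A policy that also reacts to $\eta$ is covered by replacing $\tilde y$ with $[\tilde y;\eta]$ throughout.

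**Remark 2.** For gradient-based training, $\Phi$ can be replaced by the Lipschitz function $2\int_{1/2}^1\Phi(xr)\,dx$. This is nondecreasing and lies between $\Phi(r/2)$ and $\Phi(r)$. Theorem 1 is unchanged, and (8) holds with $2N$ in place of $N$.

### C. Tube Bounds without a Correct Observer

A system is *contracting with rate* $\alpha\in(0,1)$ if any two trajectories with the same inputs satisfy $|\Delta\chi_t|\le c\,\alpha^t|\Delta\chi_0|$, for a fixed $c$.

**Theorem 3.** *Suppose $\mathcal G_\Delta$ is time-invariant and contracting with rate $\alpha$, with Lipschitz update and output maps. Let the guard use $q=\infty$ and nondecreasing weights with $\mu_0=1$ and $\limsup_t\mu_{t+1}/\mu_t<1/\alpha$. Then there is a constant $C$ such that*

$$
|\chi_t-\chi_t^\circ|+|\tilde u_t|\le\frac{C}{\mu_t}\Big(|\chi_0-\chi_0^\circ|+\max_{s\le t}\mu_s\big(|d_s|+|\tilde y^\circ_s|\big)\Big).\tag{10}
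$$

*This holds for every seed, every causal $\mathcal Q$, and every trajectory $(\chi^\circ,\tilde y^\circ)$ of $\mathcal G_\Delta$ with the same $\eta$ and with $d=0$, $\tilde u=0$.*

Model error therefore acts like an extra disturbance $\tilde y^\circ$, evaluated along a single trajectory of the base loop. The weights $\mu_t=e^{\sqrt t}$ are admissible for every $\alpha$.

If some $\lambda\in(\alpha,1)$ is known, then $\mu_t=\lambda^{-t}$ gives exponential convergence to the tube. If also $\tilde y^\circ=0$ for one such trajectory, applying (10) to two solutions gives the d-tube contraction inequality of [1] for $\chi$.

## V. Results for Linear Nominal Plants

In this section we use the $\ell_2$ norm, zero initial states and no input $\eta$. The nominal plant and the controller are

$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t, & y_t&=Cx_t+v_t,\\
\hat x_{t+1}&=A\hat x_t+Bu_t+L\tilde y_t, & u_t&=-K\hat x_t+\tilde u_t,
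\end{aligned}
$$

where $\tilde y=y-C\hat x$, and $A-BK$ and $A-LC$ are Schur stable. On the nominal plant,

$$
z=\mathcal T_0d+\mathcal T_1\tilde u,\qquad \tilde y=\mathcal T_2d,\tag{11}
$$

with stable linear time-invariant (LTI) systems $\mathcal T_i$. Every internally stabilizing LTI controller has the form $\tilde u=\mathcal Q\tilde y$ with a stable LTI $\mathcal Q$ [20].

Let $\mathfrak P$ be the set of all plants that the base controller stabilizes. Precisely, these are the causal maps $(d,u)\mapsto(z,y)$, strictly causal from $u$ to $y$, for which A1 holds with $\rho_t=\|d\|_t$. They may be nonlinear and time-varying. Call a controller *fully robust* if it gives finite gain from $d$ to $(z,\tilde y)$ with each plant in $\mathfrak P$.

**Theorem 4.**

1. *Every deterministic, causal, fully robust controller has nominal $\ell_2$-gain at least $\|\mathcal T_0\|_\infty$, the gain of the base controller.*
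2. *Let an internally stabilizing LTI controller have nominal $\mathcal H_\infty$ norm $\gamma_1$, and let $\delta>0$. Its guarded version is fully robust for every seed. For $W$ large enough, on the nominal plant it satisfies*

$$
\big(\mathbb E\|z\|_T^2\big)^{1/2}\le(\gamma_1+\delta)\|d\|_T\qquad\text{for every fixed } d \text{ and } T.
$$

The two parts are consistent because each seed has bad disturbances, but each disturbance is bad for few seeds. They also show that independence from the seed cannot be dropped in Theorem 2.

Averaging (9) over white noise gives the corresponding statement for LQG control. The optimal nominal cost can be approached while keeping every stability margin of the base controller, even when the optimal controller has almost none [6].

## VI. Converse Results

The gain in Theorem 1 grows faster than any power of $\gamma$, and exponentially in $W$. We now ask what any policy can achieve.

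An *environment* is a strictly causal map $\mathcal E:\tilde u\mapsto\tilde y$, such as $\mathcal G_\Delta$ with its exogenous data fixed. It is *$(a,\Gamma)$-bounded* if

$$
\|\mathcal E(\tilde u)\|_t\le\max\{a,\Gamma\|\tilde u\|_{t-1}\}\qquad\text{for all }\tilde u,t.
$$

A *randomized policy* is any causal map $\pi$ that depends measurably on a seed.

**Definition 1 (Gain profile).** Let $\varphi:[1,\infty)\to(1,\infty]$ be nondecreasing, and let $\beta\in[0,1)$. A randomized policy has *profile $\varphi$ with risk $\beta$* if, for all $a>0$ and $\Gamma\ge1$, its loop with every $(a,\Gamma)$-bounded environment satisfies

$$
\mathbb P\Big(\sup_t\|\tilde y\|_t\le\varphi(\Gamma)a\Big)\ge1-\beta .
$$

**Definition 2 (Reaction probability).** A signal $y^\star$ is *gradual* if $\|y^\star\|_t\to\infty$ and $\|y^\star\|_{t+1}/\|y^\star\|_t\to1$. The *reaction probability* of $\pi$ on $y^\star$ is

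$$
p=\liminf_{t\to\infty}\mathbb P\big(\|\pi(y^\star)\|_t\ge\|y^\star\|_t\big).
$$

In the $\ell_2$ norm, every bounded signal of infinite energy is gradual. Unit reaction gain is a normalization. Other values follow by rescaling $\tilde u$, and $\Gamma$ then represents the loop gain. Define

$$
\mathcal I(\varphi)=\int_1^\infty\frac{d\Gamma}{\Gamma\log\varphi(\Gamma)} .
$$

**Theorem 5 (Integral law).** *If a randomized policy has profile $\varphi$ with risk $\beta$, then on every gradual signal*

$$
p\le\beta+(1-\beta)e^{-\mathcal I(\varphi)}.\tag{12}
$$

**Theorem 6 (Attainment).**

1. *Every guarded policy has profile $\varphi_\circ$ with zero risk. For every ladder and every $\beta$, some policy with profile $\varphi_\circ$ and risk $\beta$ attains equality in (12) on all gradual signals. For $\beta=0$ it is a guarded policy, and*

$$
p=e^{-\mathcal I(\varphi_\circ)}=\frac{W}{W+\bar g}.\tag{13}
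$$

2. *Call $\varphi$ regular if it is finite, $\varphi(1)>1$, and $\varphi(\Gamma)/\Gamma$ is nondecreasing. If $\varphi$ is regular and $\mathcal I(\varphi)<\infty$, some ladder has $\varphi_\circ\le\varphi$ and $\mathcal I(\varphi_\circ)\le2\mathcal I(\varphi)$.*

**Corollary 1.** *Let $\varphi$ be regular and $\varepsilon\in(0,1)$. The following are equivalent:*

- *For some $C\ge1$, a policy with profile $C\varphi$ and zero risk has reaction probability at least $1-\varepsilon$ on all gradual signals.*
- *$\mathcal I(\varphi)<\infty$.*

Thus polynomial growth is impossible, and so is $\Gamma^{\log\log\Gamma}$. Growth like $\Gamma^{(\log\log\Gamma)^{1+\delta}}$ is possible for every $\delta>0$.

Like Bode's sensitivity integral, (12) describes a fixed resource. At zero risk, $\mathcal I(\varphi)\le\log(1/p)$. Once this is tight, lowering the gain for one range of model errors forces it up for another.

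**Remark 3.** A known bound $\Gamma\le\bar\Gamma$ does not remove the cost. At zero risk and with $p=1-\varepsilon$, (12) forces $\log\varphi(\bar\Gamma)\ge\log\bar\Gamma/\log(1/p)$, which is approximately $\varepsilon^{-1}\log\bar\Gamma$ for small $\varepsilon$.

**Remark 4.** For $q=\infty$, $\mu_t=\lambda^{-t}$ with $\lambda\in(0,1)$, and positive scalar $y^\star$, Theorem 5 needs only first-order, time-invariant, contracting and Lipschitz environments. The proof applies unchanged to

$$
m_{t+1}=\lambda\max\{m_t,|\tilde u_t|\},\qquad \tilde y_t=\max\{v_t,\min\{\eta_t,\Gamma m_t\}\},
$$

with $m_0=0$, $\eta=y^\star$, and $v$ a truncation of $y^\star$.

## VII. Conclusions

A stabilizing base controller is enough prior knowledge to make an arbitrary learned policy finite-gain stable by design. Randomization does this at an arbitrarily small mean-square cost to finite-gain policies that already work, uniformly over disturbances independent of the seed. Deterministic policies cannot do the same.

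The guarantees are finite-gain and tube bounds, and do not include incremental stability. The worst-case gain can also be very large, which the integral law shows to be unavoidable against general nonlinear model error. A good model therefore remains valuable, because it reduces the gain that can be guaranteed. It is open how far the law improves when the error is known to be linear and time-invariant.

## Appendix

### A. Useful Lemmas

**Lemma 1.** *Let $a\ge0$ and $\Gamma\ge1$. Suppose that (5) and $\|\tilde y\|_t\le\max\{a,\Gamma\|\tilde u\|_{t-1}\}$ hold for all $t\le T$. Then, for every seed,*

$$
\|\tilde u\|_T\le a\,\varphi_\circ(\Gamma)/\Gamma,\qquad \|\tilde y\|_T\le a\,\varphi_\circ(\Gamma).
$$

*Proof.* If $a=0$, both signals vanish by induction. Otherwise, take $j$ as in (7) and $m$ with $\log a\in I_m$. Let $n\ge m$ be the first index with $\nu_n\ge j$.

We claim that $\|\tilde u\|_t\le e^{\sigma_n}$ for all $t\le T$. This holds at $t=-1$. If it holds at $t-1$, then

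$$
\|\tilde y\|_t\le\max\{a,\Gamma e^{\sigma_n}\}\le e^{\sigma_n+g_{\nu_n}},
$$

because $m\le n$ and $\log\Gamma\le g_j\le g_{\nu_n}$. By (3) and (5), the claim holds at $t$.

Next, $m>n-2^j$. Among the indices strictly between $n-2^j$ and $n$, exactly $2^{j-1-i}$ have $\nu=i$, for each $i<j$. Since $\log a>\sigma_m-W$,

$$
\sigma_n-\log a\le2^jW+\sum_{i<j}2^{j-1-i}g_i=b_j.\tag{14}
$$

Hence $e^{\sigma_n}\le a\varphi_\circ(\Gamma)/\Gamma$, and both bounds follow. ∎

**Lemma 2.** *For $r>0$ and $x\in[0,W]$,*

$$
\mathbb P\big(\Phi(r)\ge e^xr\big)=\frac{W-x}{W+\bar g}.
$$

*Consequently, $\mathbb P(\Phi(r)<e^xr)\le(\bar g+x)/(W+\bar g)$ for all $x\ge0$.*

*Proof.* Put $s=\log r$. The event occurs exactly when $\sigma_n-s\in[x,W)$ for some $n$, and there is at most one such $n$.

The measure $\mathfrak m=\mathbb P_\nu(d\nu)\,d\sigma_0$ is invariant under shifting the numbering of the rungs. Indeed, $\mathbb P_\nu$ is shift invariant, and $\sigma_n-\sigma_0$ depends only on $\nu$. By (4), the probability multiplied by $W+\bar g$ is

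$$
\sum_n\mathfrak m\big(0\in I_0,\ \sigma_n-s\in[x,W)\big)=\sum_n\mathfrak m\big(0\in I_{-n},\ \sigma_0-s\in[x,W)\big).
$$

The rungs partition $\mathbb R$, so the last sum equals $W-x$. ∎

**Lemma 3.** *Let $\|y^\star\|_t\to\infty$, $t_0\in\mathbb N$ and $\Gamma\ge1$. Define*

$$
\mathcal S(\tilde u)_t=\begin{cases}y_t^\star&\text{if } t>t_0\text{ and }\|y^\star\|_t\le\Gamma\|\tilde u\|_{t-1},\\0&\text{otherwise,}\end{cases}
$$

*and $\mathcal E(\tilde u)_t=y_t^\star\mathbf 1\{t\le t_0\}+\mathcal S(\tilde u)_t$.*

1. *$\|\mathcal S(\tilde u)\|_t\le\Gamma\|\tilde u\|_{t-1}$, and $\mathcal E$ is $(\|y^\star\|_{t_0},\Gamma)$-bounded.*
2. *Let $\pi$ be a deterministic causal policy and put $U_t=\|\pi(y^\star)\|_t$. If the loop of $\pi$ and $\mathcal E$ has $\sup_t\|\tilde y\|_t\le R<\infty$, then some $t>t_0$ satisfies*

$$
\Gamma U_{t-1}<\|y^\star\|_t,\qquad \|y^\star\|_{t-1}\le R.\tag{15}
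$$

*Proof.* Each output sample is either $y^\star_t$ or zero. The output norm up to time $t$ is therefore at most $\|y^\star\|_{t'}$, where $t'\le t$ is the last time the output was switched on. The switching condition at $t'$ gives part 1.

By causality and induction, the loop reproduces $y^\star$ at all times before the first $t>t_0$ with $\Gamma U_{t-1}<\|y^\star\|_t$. Such a time exists because $\|y^\star\|_t$ is unbounded. It satisfies (15). ∎

### B. Proof of Theorem 1

For $t\le T$, (1) gives $\|\tilde y\|_t\le\max\{2\gamma\rho_T,\,2\gamma\|\tilde u\|_{t-1}\}$. Lemma 1 with $a=2\gamma\rho_T$ and $\Gamma=2\gamma$ bounds $\tilde u$. Substituting in (1) bounds $z$ and $\tilde y$. ∎

### C. Proof of Theorem 2

Write $\rho=\rho_T$ and $r_t=\|\tilde y\|_t$. If $\rho=0$, then $\tilde y$ and $e$ vanish up to time $T$ by Theorem 1 and A2. So assume $\rho>0$.

Call $t$ a *clipping time* if $\tau_t<1$. At all other times $e_t=0$. Both $|\tilde u_s|$ and $|e_s|$ are at most $|\bar u_s|$, so A2 gives

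$$
\|e\|_t\le Mr_t\ \text{ for all }t,\qquad \Phi(r_t)<Mr_t\ \text{ at clipping times}.\tag{16}
$$

*1) Probability bound.* Put $r_-=\delta\rho/M$ and $r_+=\gamma_{\mathcal Q}(1+\delta)\rho$. These do not depend on the seed, and $Mr_+/r_-=N(1+1/\delta)$. By Lemma 2, the event $\Phi(r_-)\ge Mr_+$ fails with probability at most the right side of (8).

On this event we show by induction that $\|e\|_t\le\delta\rho$ for $t\le T$. If this holds at $t-1$, then A3 gives $r_t\le r_+$. There are two cases:

- If $r_t\le r_-$, then $\|e\|_t\le Mr_-=\delta\rho$ by (16).
- If $r_t>r_-$, then $\Phi(r_t)\ge\Phi(r_-)\ge Mr_t$. So $t$ is not a clipping time, and $\|e\|_t=\|e\|_{t-1}$.

This proves (8).

*2) Mean-square bound.* Let $c_t=\Phi(r_t)$. This sequence is nondecreasing, and its distinct positive values differ by a factor of at least $e^W$. By (1), (5) and (16),

$$
\|e\|_t\le M\gamma(\rho+c_t),\qquad t\le T.\tag{17}
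$$

Let $c$ be the budget at some clipping time up to $T$, and let $t$ be the first clipping time with $c_t=c$. All earlier clipping times have budget at most $e^{-W}c$. Applying (17) at the last of them, if there is one, gives $\|e\|_{t-1}\le M\gamma(\rho+e^{-W}c)$. By (16) and A3,

$$
c<M\gamma_{\mathcal Q}\big(\rho+M\gamma\rho+M\gamma e^{-W}c\big)\le2\gamma N\rho+c/2 .
$$

Hence $c\le4\gamma N\rho$. Applying (17) at the last clipping time up to $T$ gives $\|e\|_T\le C_0\rho$. If there is no clipping time, then $\|e\|_T=0$.

Finally,

$$
\mathbb E\|e\|_T^2=\rho^2\int_0^{C_0}2\delta\,\mathbb P(\|e\|_T>\delta\rho)\,d\delta .
$$

Inserting (8) and $\log(1+1/\delta)\le1/\delta$ gives (9). ∎

### D. Proof of Theorem 3

Consider the trajectory that starts at $\chi_0$, uses the inputs $(\eta,d,\tilde u)$ before time $s$, and uses $(\eta,0,0)$ from then on. The trajectories for $s$ and $s+1$ differ at time $s+1$ by at most a constant times $|d_s|+|\tilde u_s|$. After that they have the same inputs. Contraction and telescoping give

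$$
|\chi_t-\chi_t^\circ|\le C_1\alpha^t|\chi_0-\chi^\circ_0|+C_1\sum_{s<t}\alpha^{t-1-s}(|d_s|+|\tilde u_s|).
$$

Choose $\vartheta$ with $\limsup_t\mu_{t+1}/\mu_t<\vartheta<1/\alpha$. Then $\mu_t\le C_2\vartheta^{t-s}\mu_s$ for $s\le t$. Multiplying by $\mu_t$ and summing the geometric series yields

$$
\|\chi-\chi^\circ\|_t\le C_3\big(|\chi_0-\chi^\circ_0|+\|d\|_{t-1}+\|\tilde u\|_{t-1}\big).\tag{18}
$$

Put $\rho'_t=|\chi_0-\chi_0^\circ|+\|d\|_t+\|\tilde y^\circ\|_t$. The output map for $\tilde y_t$ is Lipschitz and does not involve $\tilde u_t$. Hence $\|\tilde y\|_t\le C_4(\rho'_t+\|\tilde u\|_{t-1})$ for some $C_4\ge1$. As in Appendix B, Lemma 1 gives $\|\tilde u\|_t\le\varphi_\circ(2C_4)\rho'_t$. Combining this with (18) and dividing by $\mu_t$ proves (10). ∎

### E. Proof of Theorem 4

*1) Deterministic controllers.* Any causal controller can be written as $\tilde u=\pi(\tilde y)$, with $\pi$ independent of the plant. To see this, recursively recover $y_t=C\hat x_t+\tilde y_t$, evaluate $u_t$, set $\tilde u_t=u_t+K\hat x_t$, and update $\hat x$.

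Fix $\gamma'<\|\mathcal T_0\|_\infty$. Choose $\omega\in(0,\pi)$ and a complex vector $\hat d$ with

$$
|\mathcal T_0(e^{i\omega})\hat d|>\gamma'|\hat d|,\qquad \mathcal T_2(e^{i\omega})\hat d\ne0 .
$$

The first condition holds on a nonempty open set. The second holds on a dense set, because $\mathcal T_2$ has feedthrough $[0\ \ I]$.

Put $d^\star_t=\operatorname{Re}(e^{i\omega t}\hat d)$ and $y^\star=\mathcal T_2d^\star$. Then $y^\star$ is gradual, and $\lim_t\|\mathcal T_0d^\star\|_t/\|d^\star\|_t>\gamma'$.

For any $t_0$ and $\Gamma$, take $\mathcal S$ from Lemma 3 and form the plant

$$
x_{t+1}=Ax_t+Bu_t+L\zeta_t+w_t,\qquad y=Cx+\zeta+v,\qquad \zeta=\mathcal S(u+Kx).
$$

With $\tilde x=x-\hat x$, its interconnection with the base controller is

$$
\begin{aligned}
\tilde x_{t+1}&=(A-LC)\tilde x_t+w_t-Lv_t,\qquad \zeta=\mathcal S(\tilde u+K\tilde x),\\
x_{t+1}&=(A-BK)x_t+B(\tilde u_t+K\tilde x_t)+L\zeta_t+w_t,\\
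\tilde y&=C\tilde x+\zeta+v .
\end{aligned}
$$

This is a cascade of finite-gain systems, so the plant lies in $\mathfrak P$.

Apply the finite-energy disturbance $v_t=y^\star_t\mathbf 1\{t\le t_0\}$, $w=Lv$. Then $\tilde x=0$ and $\tilde y=\mathcal E(\tilde u)$. Full robustness implies $\tilde y\in\ell_2$, so (15) holds for some $t>t_0$. Since $t_0$ and $\Gamma$ are arbitrary and $y^\star$ is gradual,

$$
\liminf_{t\to\infty}U_t/\|y^\star\|_t=0 .
$$

Now apply $d^\star$ to the nominal plant. By (11), $\tilde y=y^\star$ and

$$
\|z\|_t\ge\|\mathcal T_0d^\star\|_t-\|\mathcal T_1\|_\infty U_t .
$$

Also $\|y^\star\|_t\le\|\mathcal T_2\|_\infty\|d^\star\|_t$. Therefore $\limsup_t\|z\|_t/\|d^\star\|_t\ge\gamma'$. Letting $\gamma'\uparrow\|\mathcal T_0\|_\infty$ proves part 1.

*2) Randomized controllers.* Full robustness follows from Theorem 1. On the nominal plant, A1–A3 hold by (11), and

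$$
z=(\mathcal T_0+\mathcal T_1\mathcal Q\mathcal T_2)d+\mathcal T_1e .
$$

Minkowski's inequality and (9) give the claim for large $W$. ∎

### F. Proof of Theorem 5

We show that the policy must be idle on long, frequently recurring intervals of $\log\|y^\star\|_t$, and then bound their total density from below.

Assume $p>0$, and fix $p'<p$ and $\epsilon>0$. Write $s_t=\log\|y^\star\|_t$ and $U_t=\|\pi(y^\star)\|_t$. Choose $t_1$ so that, for all $t\ge t_1$, $s_t$ is finite and

$$
s_{t+1}-s_t\le\epsilon,\qquad \mathbb P(U_t\ge e^{s_t})\ge p' .
$$

For real $s\ge s_{t_1}$, let $t(s)$ be the index with $s_{t(s)}\le s<s_{t(s)+1}$. Define the random *idle set* and its *age function* by

$$
Z=\{s\ge s_{t_1}:U_{t(s)}<e^{s_{t(s)}}\},\qquad \mathcal A(s)=\sup\{x\ge0:[s-x,s)\subset Z\}.
$$

On each interval $(s_t,s_{t+1}]$, the function $\mathcal A$ is either zero or equal to $\mathcal A(s_t)+s-s_t$. Thus it has slope one where it is positive, and it has no upward jumps. Put

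$$
H(x)=\log\varphi(e^{x+\epsilon})+\epsilon .
$$

*1) Long idle intervals recur.* Let $x>0$ with $H(x)<\infty$, and let $s\ge s_{t_1}+x$. We claim that

$$
\mathbb P\big(\mathcal A(s')\ge x\text{ for some }s'\in(s,s+H(x)]\big)\ge1-\beta.\tag{19}
$$

Use the environment of Lemma 3 with $t_0=t(s)$ and $\Gamma=e^{x+\epsilon}$. It does not depend on the seed. With probability at least $1-\beta$, (15) holds for some $t>t_0$ with $R=\varphi(\Gamma)e^{s_{t_0}}$. Then $s'=s_t$ lies in $(s,s+H(x)]$, and $U_{t-1}<e^{s'-x-\epsilon}$.

Take any $s''\in[s'-x,s')$ and put $k=t(s'')$. We have $k\le t-1$ and $s_k\ge s''-\epsilon$, so

$$
U_k\le U_{t-1}<e^{s'-x-\epsilon}\le e^{s_k}.
$$

Hence $s''\in Z$, which proves (19).

*2) A differential inequality.* Fix $X,S>0$, and let $J$ be the interval of length $S$ starting at $s_{t_1}+X$. For $x\in(0,X]$, define

$$
m(x)=\operatorname{Leb}\{s\in J:\mathcal A(s)<x\},\qquad n(x)=\#\{s\in J:\mathcal A(s)=x\}.
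$$

Because $\mathcal A$ has slope one where it is positive,

$$
m(x)=\operatorname{Leb}(J\setminus Z)+\int_0^xn(x')\,dx'.\tag{20}
$$

Suppose $s\in J$, $\mathcal A(s)<x$, and the event in (19) occurs. Since $\mathcal A$ has no upward jumps, it takes the value $x$ in $(s,s+H(x)]$. So $s$ lies within distance $H(x)$ to the left of one of the $n(x)$ counted points, or of the right end of $J$. The set of such $s$ has measure at most $H(x)(n(x)+1)$. By (19) and Fubini's theorem,

$$
\mathbb E\,m(x)\le\beta S+H(x)\big(\mathbb E\,n(x)+1\big).
$$

Let $F(x)=\mathbb E\,m(x)-\beta S$, extended to $x=0$ by (20). Then $F$ is absolutely continuous, and almost everywhere

$$
F'=\mathbb E\,n\ge F/H-1.
$$

This also holds where $H=\infty$.

*3) Integration.* Put $\Lambda(x)=\int_0^xdx'/H(x')$. Then $(Fe^{-\Lambda})'\ge-1$, so

$$
F(0)\le F(X)e^{-\Lambda(X)}+X .
$$

Each point of $J$ lies outside $Z$ with probability at least $p'$, so $F(0)\ge(p'-\beta)S$. Also $F(X)\le(1-\beta)S$. Divide by $S$, let $S\to\infty$, and then let $X\to\infty$:

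$$
p'\le\beta+(1-\beta)\exp\Big(-\int_\epsilon^\infty\frac{dg}{\log\varphi(e^g)+\epsilon}\Big).
$$

As $\epsilon\downarrow0$, the integral increases to $\mathcal I(\varphi)$ by monotone convergence. Letting $p'\uparrow p$ proves (12). ∎

### G. Proof of Theorem 6 & Corollary 1

*1) Equality.* Lemma 1 shows that every guarded policy has profile $\varphi_\circ$ with zero risk.

Put $g_{-1}=0$. By (7), $\log\varphi_\circ(e^g)=b_j+g$ for $g\in(g_{j-1},g_j]$. By (6), $b_j+g_{j-1}=2(b_{j-1}+g_{j-1})$ for $j\ge1$. The integral therefore telescopes. Using the formula for $b_j$ in (14),

$$
\exp\int_0^{g_j}\frac{dg}{\log\varphi_\circ(e^g)}=\frac{b_j+g_j}{2^jW}=\frac1W\Big(W+\sum_{i<j}2^{-i-1}g_i+2^{-j}g_j\Big).\tag{21}
$$

Since $\bar g<\infty$, the last term tends to zero. Hence $e^{\mathcal I(\varphi_\circ)}=(W+\bar g)/W$.

Now guard a policy that proposes a vector of length $e^W\|\tilde y\|_t/\mu_t$. This proposal always exhausts the budget, so (5) holds with equality. Lemma 2 with $x=0$ gives reaction probability $W/(W+\bar g)$, which proves (13). Omitting the guard with probability $\beta$ gives risk $\beta$ and equality in (12).

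*2) Regular profiles.* The function $D(g)=\log\varphi(e^g)-g$ is finite, positive and nondecreasing on $[0,\infty)$. Set $W=b_0=D(0)$ and $g_{-1}=0$, and define recursively

$$
g_j=\inf\{g\ge g_{j-1}:D(g)\ge2b_j+g\},\qquad b_{j+1}=2b_j+g_j .
$$

Each $g_j$ is finite. Otherwise $\log\varphi(e^g)<2b_j+2g$ for all large $g$, which would give $\mathcal I(\varphi)=\infty$.

By monotonicity, $D(g)\ge b_{j+1}$ for all $g>g_j$. Since $b_j\to\infty$ and $D$ is finite, this forces $g_j\to\infty$. Together with $D\ge b_0$, it also gives $\varphi_\circ\le\varphi$.

For $g\in(g_{j-1},g_j)$ we have $D(g)<2b_j+g$, that is, $\log\varphi(e^g)<2\log\varphi_\circ(e^g)$. Hence $\mathcal I(\varphi_\circ)\le2\mathcal I(\varphi)<\infty$. The identity (21) does not require $\bar g<\infty$, and it now implies it. The parameters therefore define a valid ladder.

*3) Corollary 1.* If $\mathcal I(\varphi)<\infty$, then $\mathcal I(C\varphi)\to0$ as $C\to\infty$ by dominated convergence. Parts 1 and 2 give a policy with profile $C\varphi$ and $p\ge e^{-2\mathcal I(C\varphi)}$, which exceeds $1-\varepsilon$ for large $C$.

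If $\mathcal I(\varphi)=\infty$, then $\mathcal I(C\varphi)=\infty$ for every $C\ge1$, because $\log(C\varphi)\le(1+\log C/\log\varphi(1))\log\varphi$. Theorem 5 then gives $p=0$. ∎
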